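# Collaborative Clustering: Five Clusters Are Easy, Six Can Be Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative clustering, the $K$ clusters of $n$ items must be found from $w$ like/dislike ratings per user, and the users have unknown types. Two ratings per user separate any two clusters that can be separated at all, which suggests that no population of users can hide a computationally hard problem. We show that this is true up to five clusters and, under the noisy XOR conjecture, false from six on. For fixed $K$ and $w$, we determine the sample complexity of every population, up to constants that do not depend on the population. If $K\le5$, one polynomial-time algorithm, ProbeCut, attains it without knowing the population. If $K\ge6$ and $w\ge3$, the algorithm loses at most a factor $n^{r/2-1+o(1)}$, where $r=\min\{w,\lfloor K/2\rfloor\}$. A reduction from noisy $r$-XOR shows that this exponent cannot be improved.

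**Keywords:** Collaborative clustering, statistical–computational gap, instance optimality, noisy XOR

## 1. Introduction

Ok, Yun, Proutiere and Mochaourab (2017) studied how to cluster items when each user gives too few ratings to be clustered herself. They found that two item clusters can be told apart from two ratings per user, unless every user type rates them alike. The reason is positivity. If a random user likes the two clusters with probabilities $p_i$ and $p_j$, then pairs of ratings reveal $\mathbb E(p_i-p_j)^2$, and different types cannot cancel in this quantity.

General hypergraph models lack this property. They include planted parity constraints, which are invisible in pairs and are believed to be hard to exploit. This raises a question: *can users who rate items independently, given their type, hide a hard problem?*

Positivity does not settle it. Pairs always carry some signal, but they might carry a vanishing share of it. The right comparison is between the numbers of users needed by efficient and by unrestricted algorithms on the same population, in the worst case over populations. We carry out this comparison, and find that the answer changes between five and six clusters.

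### 1.1. Model and Objectives

Each item $v\in[n]$ independently receives a cluster $\sigma(v)\in[K]$ with law $\alpha$, whose smallest entry is $\alpha_1>0$. We fix $K\ge2$, $w\ge2$ and $\alpha$. Constants, including those in $O(\cdot)$ and in "large $n$", depend only on these parameters unless stated otherwise.

**Rating statistics.** A *type* is a vector $p\in[0,1]^K$. A user of type $p$ likes an item of cluster $k$ with probability $p_k(1)=p_k$ and dislikes it with probability $p_k(0)=1-p_k$. A *population* is any probability distribution $\mu$ on types. It may depend on $n$ and have infinitely many types. The following condition of Ok et al. (2017) is imposed only where we say so.

(A1) For some constant $\eta$, $\mu$-almost every $p$ satisfies $p_i(x)\le\eta\,p_j(x)$ for all $i,j,x$.

**Available ratings.** There are $m$ independent users. Each draws a hidden type from $\mu$ and a tuple $\mathbf v$ uniformly from the $(n)_w$ ordered tuples of $w$ distinct items. She rates these items independently. Her ratings therefore equal $\mathbf x\in\{0,1\}^w$ with probability $f(\sigma(\mathbf v);\mathbf x)$, where
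$$f(\mathbf k;\mathbf x)=\mathbb E_{p\sim\mu}\prod_{t=1}^w p_{k_t}(x_t).$$
We observe her *outcome* $(\mathbf v,\mathbf x)$. This is the random assignment model of Ok et al. (2017), with every assigned item rated.

**Algorithms and their performance.** Let $\varepsilon$ be the number of misclassified items, minimized over relabelings of the clusters. Let $m^*(\mu,s)$ be the least $m$ for which some algorithm achieves $\mathbb E\varepsilon\le s$. This algorithm may know $\mu$ and run for any length of time. "Polynomial time" means polynomial in $n$ and $m$.

### 1.2. Main Results

The results involve a separation $H$ and an integer $r$:
$$d(i,j)=\max_{\mathbf k\in[K]^{w-1},\,\mathbf x}\Big|\sqrt{f(i,\mathbf k;\mathbf x)}-\sqrt{f(j,\mathbf k;\mathbf x)}\Big|,\qquad H=H(\mu)=\min_{i\ne j}d(i,j)^2,$$
$$r=\max\big\{2,\ \min\{w,\lfloor K/2\rfloor\}\big\}.$$
We assume $H>0$. Note that $r=2$ exactly when $K\le5$ or $w=2$.

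**Sample complexity – Unlimited computation.** The first theorem sets the benchmark.

**Theorem 1** *There are constants $c,C>0$ such that for large $n$, every population $\mu$ and every $1\le s\le cn$,*
$$c\,\frac{n\log(n/s)}{H}\le m^*(\mu,s)\le C\,\frac{n\log(n/s)}{H}.$$

**Sample complexity – Polynomial time.** Let $z\in\{\pm1\}^n$ be uniform. A *planted $r$-XOR sample* is a uniform tuple of distinct indices $v_1,\dots,v_r$, together with a sign $y$ that equals $z_{v_1}\cdots z_{v_r}$ with probability $3/4$. Samples are independent given $z$. In a *null sample*, $y$ is a fair coin. We use the standard noisy XOR, or sparse LPN, conjecture.

($\mathrm{XOR}_r$) For every $\gamma>0$, no randomized polynomial-time algorithm distinguishes $\lceil n^{r/2-\gamma}\rceil$ planted samples from as many null samples with advantage $1/4$ for all large $n$.

**Theorem 2** *Let $K\ge6$ and $w\ge3$, let $\alpha$ be uniform, and assume $(\mathrm{XOR}_r)$. There are explicit populations $\mu_n$, with a bounded number of types and $H(\mu_n)\ge n^{-O(1)}$, such that the following holds for every $\gamma>0$. No polynomial-time algorithm that reads at most $n^{r/2-\gamma}/H(\mu_n)$ users achieves $\mathbb E\varepsilon\le n/(20rK)$ for all large $n$, even if it knows $\mu_n$.*

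**The ProbeCut algorithm and its efficiency.** The matching upper bound is unconditional.

**Theorem 3** *ProbeCut runs in polynomial time and is not given $\mu$. There are constants $c,C>0$ such that, for large $n$ and every population,*
$$\mathbb E\varepsilon\le n\,e^{-cmH/n}+1/n \tag{1}$$
*in each of the following cases:*

*(i) $K\le5$ or $w=2$, and $m\ge Cn/H$;*

*(ii) (A1) holds and $m\ge Cn/H$, where the algorithm and the constants may depend on $\eta$;*

*(iii) $r\ge3$ and $m\ge Cn^{r/2}(\log n)/H$.*

Four remarks follow.

1. Over all populations, and with equal cluster proportions, the worst-case factor lost by insisting on polynomial time is as follows. The polynomial entries are exact up to $n^{o(1)}$ under $(\mathrm{XOR}_r)$.

| | $K\le5$ | $K=6,7$ | $K=8,9$ | $K=10,11$ |
|---|---|---|---|---|
| $w=2$ | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $w=3$ | $O(1)$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
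| $w=4$ | $O(1)$ | $n^{1/2}$ | $n$ | $n$ |
| $w\ge5$ | $O(1)$ | $n^{1/2}$ | $n$ | $n^{3/2}$ |

2. Six clusters can form three genres with two styles each. Suppose ordinary users reject one genre outright. Rare experts like one style in each genre, and their three choices obey a parity rule. Liking all three genres then marks a user as unusual, and her three items give a noisy parity equation. With five clusters, at most two genres can contain more than one cluster. Two of the three items must then share a genre, and positivity applies again.

3. For $K\le5$, condition (A1) is unnecessary. For $K\ge6$ and $w\ge3$, it rules out a polynomial gap that can otherwise occur.

4. Binary ratings matter. With three rating values, a gap of $n^{1/2}$ appears already at $K=2$ (Proposition 8).

## 2. Related Work

Ok et al. (2017) prove that their algorithm SplitSpec is order-optimal for each fixed population satisfying (A1). They allow $w$ to grow, which we do not. Their constant depends on the population, and Section 5 shows that it is unbounded even for fixed $\eta$. Their positivity argument (Proposition 4 and Lemma 9 there) is our starting point. Pairs of ratings are also used by Banerjee et al. (2012) for private item clustering and by Cao et al. (2023) for one-sided matrix completion. Feldman et al. (2015) and Florescu and Perkins (2016) treat the symmetric bipartite block model.

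Our data form a labeled hypergraph block model. For graphs, sharp thresholds are attained efficiently (Abbe and Sandon, 2015; Yun and Proutiere, 2016). For hypergraphs, Zhang and Tan (2021) and Dumitriu and Wang (2023) attain sharp thresholds under conditions ensuring that pairwise statistics separate the communities. We do not obtain sharp constants. We need no such condition, and we determine which order of statistics is required over the whole class of rating models.

Computational gaps for latent models have been established in the low-degree framework. Examples include biclustering (Even et al., 2025), clustering with missing entries (Even, 2026), and Bernoulli mixtures (Carpentier and Verzelen, 2026). Those gaps are driven by a growing number of clusters. Ours is polynomial in $n$ with six item clusters, three ratings per user and a bounded number of types.

The XOR conjecture originates with Feige (2002), Alekhnovich (2003) and Applebaum et al. (2010). It is supported by sum-of-squares and low-degree lower bounds (Kothari et al., 2017; Mao, 2026); see also Bresler and Harbuzova (2026). Barak and Moitra (2016) connected it to tensor completion.

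ProbeCut borrows known tools: the cut norm for sparse graphs (Guédon and Vershynin, 2016), spectral analysis of unfolded tensors (Feldman et al., 2015; Montanari and Sun, 2018), and clustering the rows of a low-rank approximation (McSherry, 2001). The new ingredients are Proposition 4, the hard populations, and an error analysis that is uniform over the distances between clusters.

## 3. Fundamental Performance Limits

### 3.1. Inter-cluster Distance and Marginals

The function $f$ is unchanged when $\mathbf k$ and $\mathbf x$ are permuted together. Hence
$$\Big|\sqrt{f(\mathbf k;\mathbf x)}-\sqrt{f(\mathbf k';\mathbf x)}\Big|\le\sum_{t=1}^w d(k_t,k'_t). \tag{2}$$

Let $\mathcal G$ be a partition of $[K]$ into fewer than $K$ *groups*. A group represents clusters that have not yet been told apart. Put
$$\delta=\max\{d(i,j): i,j\text{ lie in the same group}\}\ge\sqrt H.$$
For each $t\in[w]$ and $G\in\mathcal G$, fix a distribution $\pi_{t,G}$ on $G$ whose masses are at least $a:=\alpha_1/(4w)$.

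A *box* is a product $G_1\times\dots\times G_w$ of groups, together with a rating vector $\mathbf x$. Let $\Lambda^2$ be the maximum of $f(\cdot;\mathbf x)$ on the box. For $S\subseteq[w]$, the *marginal* $F_S$ is obtained from $f(\cdot;\mathbf x)$ by averaging each argument $t\notin S$ under $\pi_{t,G_t}$. We write $\operatorname{osc}$ for maximum minus minimum. By (2), every box satisfies
$$\operatorname{osc}f\le2w\Lambda\delta. \tag{3}$$
The next result says that $r$ coordinates suffice to see an oscillation of this order.

**Proposition 4** *There is a constant $c_1\in(0,1]$ such that, for every population, partition and choice of weights, some box and some $S$ with $|S|=r$ satisfy*
$$\operatorname{osc}F_S\ge c_1\Lambda\delta>0. \tag{4}$$
*The same holds with $S=[w]$. Under (A1), it holds with $|S|=2$ and $c_1$ depending on $\eta$.*

The proof is in Appendix A. Since $\operatorname{osc}F_S\le\Lambda^2$, this box also satisfies $\delta\le\Lambda/c_1$.

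### 3.2. Proof of Theorem 1

For the lower bound, choose $i\ne j$ with $d(i,j)^2=H$, and fix items $v\ne v'$. Condition on all labels except $\sigma(v)$, with $\sigma(v')=i$. The decision whether to put $v$ and $v'$ together is then a test between $\sigma(v)=i$ and $\sigma(v)=j$.

A user sees $v$ with probability $w/n$. The two laws $P,Q$ of one outcome therefore satisfy $\sum\sqrt{PQ}\ge1-2^{w-1}wH/n$. By Le Cam's inequality, the two error probabilities of any test on $m$ users sum to at least
$$\tfrac12(1-2^{w-1}wH/n)^{2m}\ge\tfrac12e^{-2^{w+1}wmH/n}.$$
Thus the pair $(v,v')$ is wrongly joined or separated with probability at least $\alpha_1^2$ times this quantity. At most $2n\varepsilon$ ordered pairs are wrong, so
$$\mathbb E\varepsilon\ge\tfrac14\alpha_1^2(n-1)\,e^{-2^{w+1}wmH/n}.$$
This gives the lower bound for $s\le cn$.

For the upper bound, Section 4 shows that an exhaustive version of ProbeCut satisfies (1) whenever $m\ge Cn/H$. If $m$ is a large multiple of $n\log(n/s)/H$, the right side of (1) is at most $s^2/n+1/n\le s$. ∎

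### 3.3. Proof of Theorem 2

Name $2r$ of the clusters $(t,z)$, with $t\in[r]$ and $z=\pm1$. We call $t$ the *genre* and $z$ the *sign*. Each remaining cluster is a genre by itself. Put
$$b=w-r,\qquad\rho=n^{-r},\qquad\zeta=\rho^{4(b+1)}.$$

**The hard population.** It has three kinds of users.

- *Experts* have total mass $\zeta/\rho$. An expert draws $\tau\in\{\pm1\}^r$ uniformly subject to $\prod_t\tau_t=1$. She has $p_{(1,z)}=\rho(1+\tau_1z)/2$ and $p_{(t,z)}=(1+\tau_tz)/2$ for $2\le t\le r$. On the remaining clusters, $p_k=1/2$.
- *Fans* have mass $\rho^4/2$. They like genre 1 with probability $1-\rho^4$ and everything else with probability $1/2$.
- *Ordinary users* are of $K-r$ types, which share the remaining mass equally. For each $t\in[r]$, one type never likes genre $t$ and likes everything else with probability $1/2$. For each remaining cluster, one type likes exactly that cluster.

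Call an outcome *special* if exactly $r$ items are liked, one from each genre $1,\dots,r$, and the $b$ disliked items all belong to genre 1. For a special outcome, let $\chi$ be the product of the signs of the liked items.

**Lemma 5** *For special outcomes,*
$$f=2^{1-r}\zeta\,\big(1+\chi/2+O(\rho)\big).$$
*For all other outcomes, $f=f_0+O(\zeta/\rho)$, where the contribution $f_0$ of the non-experts depends only on the genres and ratings, and $f_0=\Omega(\zeta/\rho^4)$. Moreover $H=\Theta(\zeta)$.*

**The reduction.** Special outcomes can be simulated from XOR samples. The other outcomes can be simulated without knowing the signs, because non-experts drown out the experts there. A clustering algorithm that reads $m$ users thus consumes only $O(m\zeta)$ XOR samples in expectation. Appendices B and C give the details.

Lemma 5 also shows, unconditionally, that the order $r\ge3$ in Proposition 4 cannot be lowered. Take the genres as groups, with uniform weights. Then $\delta=\Theta(\sqrt\zeta)$, and in every box each marginal on fewer than $r$ coordinates has oscillation $O(\rho\Lambda\delta)$.

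## 4. The ProbeCut Algorithm

ProbeCut starts with all items in one *block* and splits one block in each of $K-1$ rounds. Every round uses three fresh batches of $m_0=\lfloor m/(3K-3)\rfloor$ users. The algorithm has three modes:

- the *pair mode*, used in cases (i) and (ii) of Theorem 3;
- the *spectral mode*, used in case (iii);
- the *exhaustive mode*, used only for Theorem 1, with $m\ge Cn/H$.

Color the items with $w$ colors according to their index modulo $w$, and let $h=\lfloor\alpha_1n/(8w)\rfloor$.

### 4.1. Finding Reference Sets (the Probe step)

A *frame* consists of current blocks $B_1,\dots,B_w$, not necessarily distinct, and a vector $\mathbf x$. Let $V_t$ be the set of items of color $t$ in $B_t$.

Consider the users of the first batch whose ratings are $\mathbf x$ and whose tuple lies in $V_1\times\dots\times V_w$. For $S\subseteq[w]$, the array $A_S$ counts these users by the value of $(v_t)_{t\in S}$. Define $A'_S$ in the same way from the second batch.

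We use the following theorem of Alon and Naor (2006). For an absolute constant $\varrho>0$, a deterministic polynomial-time algorithm finds, in any matrix, a submatrix whose sum has absolute value at least $\varrho$ times the largest possible. Put $c_3=\varrho a^wc_1/4$ and $c_0=c_3a/(2w)$.

**Algorithm 1 (Probe).** For each frame, start with the families $\mathcal U_t=\{V_t\}$, $t\in[w]$, and enlarge them as follows.

- *Pair mode.* For each $S$ with $|S|=2$, subtract from $A_S$ its mean entry. Apply the Alon–Naor algorithm, and add the two resulting sets $U_t\subseteq V_t$ to their families.
- *Exhaustive mode.* Do the same for $S=[w]$, maximizing exactly over all product sets.
- *Spectral mode.* For each $S$ with $|S|=r$ and each $t\in S$, unfold $A_S,A'_S$ into matrices $A,A'$ with rows indexed by $V_t$. Let $\Pi$ be the projection orthogonal to the constant vector. Compute a best rank-$K$ approximation $\widetilde W$ of $\Pi AA'^{\top}\Pi$. For each $v\in V_t$, add to $\mathcal U_t$ the set of the $h$ items whose rows in $\widetilde W$ are closest to row $v$ in Euclidean distance.

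Finally, discard all sets with fewer than $c_0n$ items.

### 4.2. Splitting a Block (the Cut step)

A *test* consists of a frame, a position $t$, and sets $U_u\in\mathcal U_u$ for $u\ne t$. For $v\in B_t$, of any color, let $N_v$ count the users of the third batch with ratings $\mathbf x$, with $v_t=v$, and with $v_u\in U_u$ for all $u\ne t$. The *score* of $v$ is
$$\psi(v)=\sqrt{N_v/\nu_v},\qquad\nu_v=\frac{m_0}{(n)_w}\prod_{u\ne t}|U_u\setminus\{v\}|.$$

**Algorithm 2 (Cut).** For each test, sort its scores as $\psi_{(1)}\le\psi_{(2)}\le\cdots$. Its *windows* are the intervals $[\psi_{(i)},\psi_{(i+h)}]$ with $h\le i\le|B_t|-2h$. Select the longest window over all tests, and split the corresponding block at the midpoint of this window. If there is no window of positive length, stop and output any partition.

There are $O(1)$ tests in the pair mode and $O(n^r)$ in the spectral mode, so both modes run in polynomial time.

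**Analysis of one round.** Call $\sigma$ *balanced* if every cluster has at least $4h$ items of each color. This fails with probability $e^{-\Omega(n)}$.

Suppose the current blocks are indexed as $(B_G)_{G\in\mathcal G}$ by a partition $\mathcal G$ of $[K]$. An item $v\in B_G$ is *misplaced* if $\sigma(v)\notin G$. Let $\tilde\sigma(v)=\min G$ in that case, and $\tilde\sigma(v)=\sigma(v)$ otherwise. For a small constant $\theta$, we call the state *regular* if $\sigma$ is balanced and
$$\sum_v d\big(\sigma(v),\tilde\sigma(v)\big)^2\le\theta^2nH. \tag{5}$$
In the spectral mode we also require that no item be misplaced. Errors are weighted in (5) because a few items from a distant cluster can mask the difference between two close clusters.

Consider a test whose block $B_t$ is $B_G$. For $k\in G$, define the *center* $\phi_k\ge0$ by letting $\phi_k^2$ be the average of $f(\mathbf k;\mathbf x)$, where $k_t=k$ and $k_u=\tilde\sigma(v_u)$ for independent uniform $v_u\in U_u$.

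**Lemma 6** *There is a constant $c_2>0$ such that the following holds for every sufficiently small $\theta$, once $n$ and the constant $C$ in the sample size are large enough. From a regular state, with probability at least $1-n^{-3}$, the Probe step yields a test with two centers at distance at least $c_2\delta$.*

**Proposition 7** *There are constants $\theta,\kappa>0$ such that the following holds for large $n$ and $C$. From a regular state, with probability at least $1-e^{-\kappa mH/n}-n^{-3}$, the round splits some $B_G$ into two blocks. These can be indexed by a partition of $G$ into two nonempty groups so that at most $n\,e^{-\kappa m\delta^2/n}$ further items become misplaced.*

The proofs are in Appendices E and F.

### 4.3. Proof of Theorem 3

Let $\xi=mH/n$, and let $\delta_j$ be the value of $\delta$ in round $j$. If $\sigma$ is balanced, the initial state is regular.

Suppose all rounds so far satisfy the conclusion of Proposition 7. If $v$ was first misplaced in round $j$, then $\sigma(v)$ and the current $\tilde\sigma(v)$ both lie in the group split in that round. Their distance is at most $\delta_j$. Using $ye^{-y}\le1$, the sum in (5) is at most
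$$\sum_jn\delta_j^2\,e^{-\kappa m\delta_j^2/n}\le\frac{Kn^2}{\kappa m}=\frac{K}{\kappa\xi}\,nH\le\theta^2nH$$
for large $C$. In the spectral mode $\xi\ge\sqrt n$, so $ne^{-\kappa\xi}<1$ and no item is misplaced. The next state is therefore regular.

After $K-1$ successful rounds, the groups are singletons and $\varepsilon\le Kne^{-\kappa\xi}$. Adding $n$ times the failure probability gives
$$\mathbb E\varepsilon\le2Kne^{-\kappa\xi}+Kn^{-2}+ne^{-\Omega(n)}.$$
This implies (1) with $c=\kappa/2$, in all three modes. ∎

## 5. Examples

**SplitSpec is not uniformly optimal under (A1).** Let $K=w=2$, with clusters $z=\pm1$. Take two equally likely types, $p_z=1/3+2\epsilon z$ and $p_z=2/3-\epsilon z$, where $0<\epsilon\le1/20$. Then (A1) holds with $\eta=2$. The mean rating is $(1+\epsilon z)/2$, and $H=\Theta(\epsilon^2)$.

A user likes both of her items with probability $5/18+5\epsilon^2zz'/2$. For $w=2$, SplitSpec records only this event. Applying the proof in Section 3.2 to the reduced observation shows that SplitSpec needs $\Omega(n\log(n/s)/\epsilon^4)$ users. ProbeCut needs $O(n\log(n/s)/\epsilon^2)$.

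**Three rating values.** The definitions of $f$ and $H$ extend to any finite rating scale. So do Theorem 1 and the spectral mode with $r$ replaced by $w$, since they use only the case $S=[w]$ of Proposition 4. The next result, proved in Appendix G, shows that the resulting exponent $3/2$ for $w=3$ is tight already with two clusters.

**Proposition 8** *Let ratings take three values, let $K=2$ and $w=3$, and let $\alpha$ be uniform. Under $(\mathrm{XOR}_3)$, the conclusion of Theorem 2 holds with $r=3$.*

## 6. Conclusion

With binary ratings, two items from the same unresolved group of clusters produce a pairwise signal that bounds every higher-order signal involving them. Hiding a parity of order $r\ge3$ therefore takes $r$ different unresolved groups, and hence $2r$ clusters. We have shown that $2r$ clusters also suffice, and that this count determines the worst-case cost of polynomial time.

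Our constants grow exponentially with $w$, and we have not determined their best form. It also remains open whether the sharp error exponent can be attained uniformly over populations when $K\le5$, and whether Theorem 2 holds for all cluster proportions under the same conjecture.

## Appendix A. Proof of Proposition 4

Choose $i,j$ in one group with $d(i,j)=\delta$, and choose $\mathbf k,\mathbf x$ attaining this distance. On the box containing $(i,\mathbf k)$ and $(j,\mathbf k)$ we have $\operatorname{osc}\sqrt f\ge\delta$. Hence $\operatorname{osc}f\ge\Lambda\delta>0$, which settles the case $S=[w]$.

**Decomposition.** On this box, define for each type $p$
$$\bar p_t=\sum_{k\in G_t}\pi_{t,G_t}(k)\,p_k(x_t),\qquad e_t(k)=p_k(x_t)-\bar p_t.$$
Expanding the product in $f$ gives the Hoeffding decomposition
$$f=\sum_{T\subseteq[w]}f_T,\qquad f_T(\mathbf k)=\mathbb E_\mu\Big[\prod_{t\in T}e_t(k_t)\prod_{t\notin T}\bar p_t\Big],\qquad F_S=\sum_{T\subseteq S}f_T.$$
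Let $\omega=\max_{|S|=r}\operatorname{osc}F_S$. It suffices to show that $|f_T|=O(\omega)$ for every $T\ne\emptyset$.

**Small sets.** Let $1\le|T|\le r$, and choose $S\supseteq T$ of size $r$. We have $f_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F_{T'}$. The coefficients sum to zero, and each $F_{T'}$ lies between the minimum and maximum of $F_S$. Hence $|f_T|\le2^r\omega$.

**Large sets.** Let $|T|>r$, so that $|T|>\lfloor K/2\rfloor$. If $G_t$ is a singleton for some $t\in T$, then $e_t=0$ and $f_T=0$. Otherwise two positions $t,t'\in T$ carry the same group $G$, because at most $\lfloor K/2\rfloor$ groups have two or more elements.

Put $R_G=\max_{i,j\in G}|p_i-p_j|$. Since ratings are binary, $|e_t|$ and $|e_{t'}|$ are at most $R_G$, whatever $x_t$ and $x_{t'}$ are. For any position $u$, we have $0\le p_k(x_u)\le\bar p_u/a$, so $|e_u|\le\bar p_u/a$. Therefore
$$|f_T|\le a^{-w}\,\mathbb E_\mu\Big[R_G^2\prod_{u\ne t,t'}\bar p_u\Big]\le a^{-w}\sum_{\substack{i,j\in G\\ i<j}}\mathbb E_\mu\Big[(p_i-p_j)^2\prod_{u\ne t,t'}\bar p_u\Big]. \tag{6}$$
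Write $F=F_{\{t,t'\}}$. We have $p_i(x)-p_j(x)=\pm(p_i-p_j)$, with a sign that depends only on $x$. So the last expectation equals
$$|F(i,i)-F(i,j)-F(j,i)+F(j,j)|\le2\operatorname{osc}F\le2\omega. \tag{7}$$
Thus $|f_T|\le K^2a^{-w}\omega$, and (4) follows.

**Under (A1).** Now let $\omega$ be the largest oscillation of a two-coordinate marginal among all boxes with this $\mathbf x$. Sets with $|T|\le2$ are handled as before.

For $|T|\ge3$, take any distinct $t,t'\in T$ and use $|e_te_{t'}|\le R_{G_t}^2+R_{G_{t'}}^2$. The first resulting term is bounded by (6) and (7) in the box where both positions carry $G_t$. The second is bounded in the box where both carry $G_{t'}$. Hence $\omega=\Omega(\Lambda\delta)$.

By (A1), the values of $\Lambda$ in two boxes with the same $\mathbf x$ differ by a factor of at most $\eta^{w/2}$. So (4) holds in the box attaining $\omega$. ∎

## Appendix B. Proof of Lemma 5

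**Special outcomes.** Ordinary users never produce one. Fans contribute
$$\tfrac12\rho^4\cdot\rho^{4b}(1-\rho^4)\,2^{-(r-1)}=2^{-r}\zeta(1-\rho^4).$$
Let $z_1,\dots,z_r$ be the signs of the liked items. An expert dislikes the other $b$ items with probability $1-O(\rho)$. Also $\mathbb E_\tau\prod_t(1+\tau_tz_t)=1+\chi$. So experts contribute $2^{-r}\zeta(1+\chi+O(\rho))$. Adding the two contributions gives the stated formula.

**Other outcomes.** Experts contribute at most their mass $\zeta/\rho$. If some genre $t\le r$ has no liked item, the ordinary type that rejects genre $t$ contributes $\Omega(1)$. Otherwise, since the outcome is not special, at most $b-1$ items of genre 1 are disliked. Fans then contribute at least $2^{-w-1}\rho^{4b}=2^{-w-1}\zeta/\rho^4$.

**Separation.** Flipping the sign of a liked item in a special outcome changes $\sqrt f$ by $\Theta(\sqrt\zeta)$. No sign flip in a special outcome changes it by more than $O(\sqrt\zeta)$. In any other outcome, a sign flip changes $\sqrt f$ by $O\big((\zeta/\rho)/\sqrt{\zeta/\rho^4}\big)=O(\rho\sqrt\zeta)$. So $d((t,+),(t,-))^2=\Theta(\zeta)$.

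If $i,j$ belong to different genres, some ordinary type has $|p_i-p_j|\ge1/2$. For any $\mathbf k\in[K]^{w-2}$,
$$\mathbb E_\mu(p_i-p_j)^2=\sum_{\mathbf x:\,x_1=x_2=1}\big[f(i,i,\mathbf k;\mathbf x)-f(j,i,\mathbf k;\mathbf x)+f(j,j,\mathbf k;\mathbf x)-f(i,j,\mathbf k;\mathbf x)\big]\le2^wd(i,j).$$
Hence $d(i,j)=\Omega(1)$, and $H=\Theta(\zeta)$. ∎

## Appendix C. Proof of Theorem 2

Suppose such a clustering algorithm exists. We may assume $\gamma<1/2$. By Lemma 5, it is enough to supply it with $m=O(n^{r/2-\gamma}/\zeta)$ users, a number polynomial in $n$. We construct a distinguisher for $r$-XOR.

**Items.** Assign genres to the $n$ variables independently, with probability $2/K$ for each genre $t\le r$ and $1/K$ for each other genre. A variable $v$ of genre $t\le r$ has cluster $(t,z_v)$. The clusters are then independent and uniform. With probability $1-o(1)$, each genre $t\le r$ has at least $n/K$ items; reject otherwise.

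Call an XOR sample *usable* if $v_t$ has genre $t$ for every $t\in[r]$. A sample is usable with probability at least $K^{-r}$, and usable tuples are uniform on the product of the $r$ genres.

**Users.** Let $\mathcal S$ be the set of special outcomes. It is determined by the genres. Simulate each user as follows.

1. With probability $2^{2-r}\zeta|\mathcal S|/(n)_w=O(\zeta)$, read the next usable sample.
2. If a sample was read and its sign is $y=1$, output a special outcome. Its liked items are those of the sample. Its disliked items are $b$ other items of genre 1, chosen uniformly. The $w$ items are listed in uniformly random order.
3. In every other case, output the outcome of a random non-expert, conditioned on not being special.

These steps take polynomial time, up to exponentially small sampling error.

Fix $z$ and the genres. Let $\widetilde P$ be the simulated law of one outcome in the planted case, and let $P$ be the true law. Every usable tuple extends to the same number of special outcomes. Hence, on $\mathcal S$,
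$$(n)_w\widetilde P=2^{1-r}\zeta(1+\chi/2).$$
Outside $\mathcal S$, we have $(n)_w\widetilde P=(1+O(\zeta/\rho))f_0$. Lemma 5 now gives
$$\mathrm{KL}(\widetilde P\|P)\le\sum\frac{(\widetilde P-P)^2}{P}=O\Big(\frac{(\zeta\rho)^2}{\zeta}+\frac{(\zeta/\rho)^2}{\zeta/\rho^4}\Big)=O(\zeta\rho^2).$$
Since $m\zeta\rho^2=o(1)$, Pinsker's inequality shows that the $m$ simulated users are within total variation $o(1)$ of $m$ true users.

**Decision.** Run the clustering algorithm. Each of the $K!$ labelings of its output gives a candidate sign vector, with sign $+1$ on items assigned to the remaining clusters. Read $n$ further usable samples. Accept if some candidate satisfies at least $0.6n$ of their equations.

In the null case, the new signs are independent of the candidates, so the acceptance probability is $o(1)$.

In the planted case, Markov's inequality gives $\varepsilon\le n/(10rK)$ with probability at least $1/2-o(1)$. Under the best labeling, a usable tuple then contains a misclassified item with probability at most $1/10$. That candidate satisfies each new equation with probability at least $0.65$. So the acceptance probability is at least $1/2-o(1)$.

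The expected number of XOR samples read is $O(m\zeta+n)=O(n^{r/2-\gamma})$. Rejecting if more than $n^{r/2-\gamma/2}$ samples are needed changes both probabilities by $o(1)$. This contradicts $(\mathrm{XOR}_r)$. ∎

## Appendix D. Preliminaries to the Analysis (Appendices E and F)

We condition on $\sigma$ and on the earlier rounds, and assume that the state is regular. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\theta$. We choose $\theta$ first, then $\kappa$, then $C$, and finally take $n$ large.

**Weights.** Each misplaced item contributes at least $H$ to (5). So at most $\theta^2n\le h/2$ items are misplaced. For $k\in G$, the block $B_G$ therefore contains at least $3h\ge an$ items of cluster $k$ in each color. We take $\pi_{t,G}$ to be the empirical law of $\tilde\sigma$ on the items of color $t$ in $B_G$. Its masses are at least $a$.

**Misplaced items.** Let $\mathbf v$ be a random tuple. Suppose each coordinate is either a fixed item that is not misplaced, or is uniform on a set of at least $c_0n/2$ items. By (2), (5) and Minkowski's inequality,
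$$\Big\|\sqrt{f(\sigma(\mathbf v);\mathbf x)}-\sqrt{f(\tilde\sigma(\mathbf v);\mathbf x)}\Big\|_{L^2}\le w\theta\sqrt{2H/c_0}=O(\theta\delta). \tag{8}$$

**Sampling noise.** If $N$ is binomial with mean $\lambda$, then
$$\mathbb P\{|\sqrt N-\sqrt\lambda|\ge y\}\le2e^{-y^2}. \tag{9}$$
This follows from the Chernoff bound, because $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

## Appendix E. Proof of Lemma 6

Take the box and the set $S$ given by Proposition 4, with $|S|=2$, $w$ or $r$ according to the mode. We work in the corresponding frame, where all centers are at most $\Lambda$. It suffices to find a test with two *squared* centers that differ by $\Omega(\Lambda\delta)$.

### E.1. Pair and exhaustive modes

Let $V=V_1\times\dots\times V_w$. Consider product sets $U\subseteq V$ with $U_t=V_t$ for $t\notin S$. There are at most $2^n$ of them, since the $V_t$ are disjoint. Let $N(U)$ count the first-batch users with tuple in $U$ and ratings $\mathbf x$, and put
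$$\Phi(U)=\frac1{|V|}\sum_{\mathbf v\in U}f(\tilde\sigma(\mathbf v);\mathbf x),\qquad\widehat\Phi(U)=\frac{(n)_w\,N(U)}{m_0|V|}.$$

By (8), the square roots of $\mathbb E\widehat\Phi(U)$ and $\Phi(U)$ differ by $O(\theta\delta)$. Apply (9) with $y=\theta\delta\sqrt m$ and take a union bound. Except with probability $2^{n+1}e^{-\theta^2mH}\le n^{-3}$, the square roots of $\widehat\Phi(U)$ and $\Phi(U)$ differ by $O(\theta\delta)$ for every $U$. Since $\Phi\le\Lambda^2$ and $\delta\le\Lambda/c_1$,
$$|\widehat\Phi(U)-\Phi(U)|=O(\theta\Lambda\delta)\quad\text{for every }U. \tag{10}$$

Let $\bar f(U)$ be the average of $f(\tilde\sigma(\cdot);\mathbf x)$ over $U$, and define
$$D(U)=\Phi(U)-\frac{|U|}{|V|}\Phi(V)=\frac{|U|}{|V|}\big(\bar f(U)-\bar f(V)\big).$$
Define $\widehat D$ from $\widehat\Phi$ by the first expression. The Probe step maximizes $|\widehat D|$ up to the factor $\varrho$.

By (4), some value $F_S(\mathbf k)$ is at distance at least $c_1\Lambda\delta/2$ from $\bar f(V)$. Taking $U_t=V_t\cap\tilde\sigma^{-1}(k_t)$ for $t\in S$ gives $|D(U)|\ge a^wc_1\Lambda\delta/2$. By (10), for small $\theta$ the set $U$ returned by the algorithm satisfies $|D(U)|\ge c_3\Lambda\delta$.

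Together with (3), this gives $|U|/|V|\ge c_3/(2w)$. Each $U_t$ thus has at least $c_0n$ items and is not discarded. It also gives $|\bar f(U)-\bar f(V)|\ge c_3\Lambda\delta$.

Pass from $V$ to $U$ one factor at a time. At some position $t$, the average changes by at least $c_3\Lambda\delta/w$. The other factors at that moment define a test. The averages before and after the change are both convex combinations of its squared centers. Hence two squared centers differ by at least $c_3\Lambda\delta/w$.

### E.2. Spectral mode

Here $\tilde\sigma=\sigma$. Fix $t\in S$, and put
$$\nu=\frac{m_0\prod_{u\notin S}|V_u|}{(n)_w}=\Theta(m/n^r),\qquad\lambda=\nu\Lambda^2,\qquad\beta=2w\nu\Lambda\delta,\qquad L=\log n.$$
The entries of $\mathbb EA$ are the values $\nu F_S(\sigma(\cdot))$, and are at most $\lambda$. By (3), the entries of $M=\Pi\,\mathbb EA$ are at most $\beta$ in absolute value. The quantity
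$$\Gamma=\frac{\beta^2n^{r/2}}{\lambda L}=\Omega\Big(\frac{mH}{n^{r/2}\log n}\Big)$$
can be made as large as we wish by increasing $C$. Since $\beta=O(\lambda)$, we may assume $L\le\lambda n^{r/2}$.

**Concentration.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le R$, it states that
$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge y\Big\}\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{\varsigma^2+Ry/3}\Big),$$
where $\varsigma^2=\max\{\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|\}$.

Let $X=A-\mathbb EA$ and $X'=A'-\mathbb EA'$. Let $Y$ be a fixed matrix with as many columns as $A$ and at most $n^r$ rows, and write $\operatorname{col}(Y)$ for its largest column norm. Each user adds to $A$ either zero or a matrix with a single entry 1. So $XY^\top$ is a sum as above, with $R=2\operatorname{col}(Y)$ and $\varsigma^2\le\lambda\max\{\|Y\|_F^2,n\|Y\|^2\}$. With probability at least $1-n^{-4}$,
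$$\|XY^\top\|=O\Big(\sqrt{\lambda L\max\{\|Y\|_F^2,n\|Y\|^2\}}+L\operatorname{col}(Y)\Big). \tag{11}$$
The same holds for $X'$. If $Y$ has at most $n$ rows, the maximum equals $n\|Y\|^2$. We apply (11) in three ways.

- With $Y=M$, we have $\|M\|\le\beta n^{r/2}$ and $\operatorname{col}(M)\le\beta\sqrt n$. Hence $\|XM^\top\|$ and $\|X'M^\top\|$ are $O(\beta n^{r/2}\sqrt{\lambda nL}+L\beta\sqrt n)=O(\Gamma^{-1/2}\beta^2n^r)$.
- With $Y$ the identity, we get $\|X'\|=O(\sqrt{\lambda Ln^{r-1}})$. Also, (9) and a union bound over the column sums of $A'$ give $\operatorname{col}(X')=O(\lambda n+L)=O(\lambda n^{r/2})$, with probability at least $1-n^{-4}$.
- Conditioning on the second batch and taking $Y=X'$, we get $\|XX'^\top\|=O(\lambda Ln^{r/2})=O(\Gamma^{-1}\beta^2n^r)$.

Let $W=MM^\top$. For large $C$, with probability at least $1-n^{-3}$, these bounds give
$$\|\Pi AA'^\top\Pi-W\|\le\theta^2\beta^2n^r$$
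simultaneously for all $t\in S$. Since $W$ has rank at most $K$, we obtain $\|\widetilde W-W\|_F\le\sqrt{8K}\,\theta^2\beta^2n^r$.

**Reference sets.** Put $e=\|\widetilde W-W\|_F/\sqrt h$. At most $h$ rows of $\widetilde W-W$ have norm greater than $e$. So for each $k\in G_t$, at least $2h$ items of cluster $k$ in $V_t$ have row error at most $e$. Let $v$ be one of them, and let $U_{t,k}$ be the set that the algorithm builds around $v$. It is not discarded, since $h\ge c_0n$.

Every $v'\in U_{t,k}$ has $\|\widetilde W_{v'}-\widetilde W_v\|_2\le2e$. By Cauchy–Schwarz, the average row error over $U_{t,k}$ is at most $e$. So the average of $\|W_{v'}-W_v\|_2$ over $v'\in U_{t,k}$ is at most $4e$.

Each entry of $W_{v'}-W_v$ is repeated at least $h$ times, and each entry of $M_{v'}-M_v$ at least $h^{r-1}$ times. Therefore
$$h^{r-1}\|M_{v'}-M_v\|_\infty^2\le\|M_{v'}-M_v\|_2^2\le2\|W_{v'}-W_v\|_\infty\le\frac{2}{\sqrt h}\|W_{v'}-W_v\|_2.$$
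It follows that the average of $\|M_{v'}-M_v\|_\infty$ over $U_{t,k}$ is $O(\theta\beta)$.

Differences of rows are the same in $M$ and in $\mathbb EA$. Thus, whatever the other arguments are, averaging argument $t$ of $F_S$ over $U_{t,k}$ differs from setting it to $k$ by $O(\theta\Lambda\delta)$.

**The test.** By (4), there are $\mathbf k,\mathbf k'$ that differ in a single position $t\in S$ and satisfy $|F_S(\mathbf k)-F_S(\mathbf k')|\ge c_1\Lambda\delta/w$. Take the test at position $t$ with $U_u=U_{u,k_u}$ for $u\in S\setminus\{t\}$ and $U_u=V_u$ for $u\notin S$. Two of its squared centers differ by at least $(c_1/w-O(\theta))\Lambda\delta$, which suffices for small $\theta$. ∎

## Appendix F. Proof of Proposition 7

Condition on the first two batches, and assume the conclusion of Lemma 6. The tests are now fixed.

**Scores are close to centers.** Fix a test and an item $v\in B_t$ that is not misplaced. Then $(\mathbb E\psi(v)^2)^{1/2}$ is the $L^2$ norm of $\sqrt{f(\sigma(\mathbf v);\mathbf x)}$, where $v_t=v$ and the $v_u$ are independent and uniform in $U_u\setminus\{v\}$.

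By (8), replacing $\sigma$ with $\tilde\sigma$ changes this norm by $O(\theta\delta)$. At most one set $U_u$ contains $v$. Uniform draws from $U_u$ and from $U_u\setminus\{v\}$ can be coupled to differ with probability at most $1/(c_0n)$. Restoring $v$ to that set therefore changes the norm by at most $\delta/\sqrt{c_0n}\le\theta\delta$. The resulting norm is $\phi_{\sigma(v)}$.

Since $\nu_v=\Omega(m/n)$, inequality (9) gives constants $C_1,c_4>0$, independent of $\theta$, such that
$$\mathbb P\{|\psi(v)-\phi_{\sigma(v)}|>\Delta\}\le2e^{-c_4\theta^2m\delta^2/n},\qquad\Delta:=C_1\theta\delta.$$
Fix $\theta$ small enough for Lemma 6 and so that $6\Delta<c_2\delta/K$. Put $\kappa=c_4\theta^2/3$.

Call an item *inaccurate* if it is not misplaced but, in some test, its score is farther than $\Delta$ from its center. For large $C$ and $n$, twice the number of tests is at most $e^{\kappa mH/n}$ in every mode. The expected number of inaccurate items is therefore at most $ne^{-2\kappa m\delta^2/n}$. By Markov's inequality, with probability at least $1-e^{-\kappa mH/n}$, their number is at most $ne^{-\kappa m\delta^2/n}<h/2$. Assume this event.

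Call an item *good* if it is neither misplaced nor inaccurate. Fewer than $h$ items are not good, and every cluster has at least $2h$ good items.

**A long window exists.** The test of Lemma 6 has consecutive centers $\phi<\phi'$ with $\phi'-\phi\ge c_2\delta/K>6\Delta$. No good item has a score in $(\phi+\Delta,\phi'-\Delta)$, so this interval contains at most $h-1$ scores. At least $2h$ scores lie on each side of it.

Let $i$ be the number of scores that are at most $\phi+\Delta$. Then $h\le i\le|B_t|-2h$, and the window $[\psi_{(i)},\psi_{(i+h)}]$ contains the interval. Its length exceeds $4\Delta$.

**Every long window gives a valid split.** Let $y$ be the midpoint of the selected window, and let $B_G$ be its block. The window is longer than $4\Delta$ and has at most $h-1$ scores in its interior.

If some center were within $\Delta$ of $y$, the scores of at least $2h$ good items would lie in that interior, which is impossible. Hence every good item falls on the same side of $y$ as its center.

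Partition $G$ according to the side of $y$ on which each center lies. Each side contains at least $h$ items, and so a good item. Both parts of $G$ are therefore nonempty. Only inaccurate items become newly misplaced, which proves the proposition. ∎

## Appendix G. Proof of Proposition 8

Let the clusters be $z=\pm1$, and put $\zeta=n^{-3}$. Three ordinary types share mass $1-\zeta$ equally. Each of them omits a different rating value and uses the other two uniformly.

Experts have mass $\zeta$. An expert draws a favorite value uniformly. Independently, she draws $\tau=1$ with probability $1/3$ and $\tau=-1/2$ with probability $2/3$. She gives an item of sign $z$ her favorite value with probability $(2-\tau z)/3$, and each other value with probability $(1+\tau z)/6$.

Call an outcome special if its three ratings are distinct. Only experts produce such outcomes. Let $z_1,z_2,z_3$ be the signs of the three items. Since $\mathbb E\tau=0$ and $\mathbb E\tau^3=1/4$,
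$$f=\frac{\zeta}{324}\,\mathbb E\sum_{t=1}^3(2-\tau z_t)\prod_{u\ne t}(1+\tau z_u)=\frac{\zeta}{108}\,\mathbb E\Big[2+\tau\sum_tz_t-\tau^3z_1z_2z_3\Big]=\frac{\zeta}{54}\Big(1-\frac{z_1z_2z_3}{8}\Big).$$
For any other outcome, ordinary users contribute at least $(1-\zeta)/24$ to $f$, independently of the signs, and experts contribute at most $\zeta$. Hence $H=\Theta(\zeta)$.

To simulate a user, read a 3-XOR sample with probability $2\zeta/9$, and keep it with probability $(1-y/4)/2$. If a sample is kept, output its tuple with the three rating values in uniformly random order. Otherwise output a random ordinary user.

In the planted case, the simulated law is exact on special outcomes and has relative error $O(\zeta)$ on the others. Its KL divergence from the true law is thus $O(\zeta^2)$ per user. For $m=O(n^{3/2-\gamma}/\zeta)$ users the total is $o(1)$, and $O(n^{3/2-\gamma})$ samples are read in expectation. The decision step of Appendix C, with every sample usable, completes the proof. ∎
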